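# Which Modal Logics Are Logics of Certainty?

Claude

*Autonomous unpublished manuscript*

**Abstract:** An agent is *certain* of a fact if it has probability 1. Halpern proved that KD45 and six other standard modal logics are complete for certainty over discrete probability structures. We determine how far this theorem extends, for one agent with countably additive probabilities on an arbitrary measurable space and measurable propositions. A consistent normal logic is complete for almost sure validity if and only if it is the logic of a single serial, countably additive operator on the Lebesgue measure algebra. Even when validity is required at every state, certainty reaches logics that accessibility relations do not. We give a finite axiom system that is sound and complete for certainty but for no class of Kripke frames. Above S4 there are continuum many logics complete for certainty but not for Kripke frames, and continuum many for which the reverse holds. Finally, we show that completeness for certainty always lifts to the full language of linear inequalities between probabilities.

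## 1 Introduction

A modal operator can be read as "true at all the worlds the agent considers possible" or as "true with probability 1". Halpern [Hal89] showed how close these two readings, *knowledge* and *certainty*, can be. Certainty with respect to one discrete probability function is axiomatized by KD45. The general form of his result, Theorem 5.2 of [Hal89], lets the probability function depend on the world. It says that each of the systems

KD, T, KD4, S4, KD5, KD45, S5

is sound and complete for certainty under the appropriate condition on supports.

The proof uses the supports as an accessibility relation, and it applies to any logic that is complete for countable serial Kripke frames. But a continuous distribution gives every world probability 0, and the intersection of its sets of probability 1 is empty. So the method does not tell us which logics are logics of certainty in general, or even whether they are all logics of knowledge.

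We consider two notions of validity. A formula may be required to hold at every state, or almost surely with respect to a prior, in the spirit of Gaifman [Gai86]. The two agree on a countable space whose prior has full support. Our results are as follows.

1. We characterize the logics that are complete for almost sure validity, by a condition that mentions only null sets. Each is the logic of a single Borel kernel (Theorem 4.1). One Borel kernel also suffices for validity at every state (Theorem 4.3). For that notion we show only that the condition is necessary.
2. We give a finitely axiomatized logic that is complete for certainty, in both senses, and is Kripke incomplete (Theorem 5.1).
3. Above one of the seven systems, the logics of knowledge and the logics of certainty coincide exactly when the system has negative introspection. Otherwise each class has continuum many members outside the other (Theorem 6.1).
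4. Every completeness theorem for certainty lifts to the full language of weight formulas (Theorem 7.1). In particular, the restriction of Halpern's Theorem 5.2 to statements of probability 1 can be removed.

Several other papers are related. Fagin and Halpern [FH94] axiomatize weight formulas over particular classes of structures. Quigley [Qui26] considers an almost-everywhere modality and shows that it is normal. Chopoghloo, Pourmahdian, and Zoghifard [CPZ26] study which classes of Markov kernels are definable. Fernández-Duque [Fer10] and Lando [Lan12] prove completeness of S4 for the Lebesgue algebra, using a topological interior operator. Bezhanishvili, de Groot, and Moss [BGM26] prove completeness for infinitary logics interpreted by a relation modulo a σ-ideal.

The results closest to our second and third are those of Litak [Lit05] and Holliday [Hol25]. They show that complete algebras with completely additive operators determine Kripke incomplete logics, and Holliday obtains continuum many. Our examples meet a stronger requirement: they are valid at every state of a probability kernel. Further sources of ideas are credited where they are used.

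Sections 2 and 3 review the two semantics. Section 4 proves the characterization, Section 5 presents the new axiom system, and Section 6 treats introspection. Section 7 deals with weight formulas, and Section 8 concludes.

## 2 Reasoning about certainty

Formulas are built from countably many variables with the Boolean connectives and $\Box$, which Halpern writes as *Cert*. We put $\Diamond=\neg\Box\neg$.

A *probability frame* is a triple $F=(S,\Sigma,P)$, where $(S,\Sigma)$ is a measurable space and $P$ is a Markov kernel. That is, each $P(s)$ is a countably additive probability on $\Sigma$, and $s\mapsto P(s)(E)$ is measurable for each $E\in\Sigma$. The frame is *discrete* if $S$ is countable and all sets are measurable. It is *Borel* if $(S,\Sigma)$ is a standard Borel space.

A *valuation* assigns a measurable set to each variable. It extends to all formulas by the Boolean clauses and
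$$[\![\Box\varphi]\!]=\{s:P(s)([\![\varphi]\!])=1\}.$$
We write $\mathrm{Log}(F)$ for the set of formulas true at every state under every valuation.

A *prior* for $F$ is a probability $\mu$ on $\Sigma$ such that $\mu(E)=0$ implies $P(s)(E)=0$ for $\mu$-almost every $s$. This condition makes necessitation preserve almost sure truth. By induction, it also ensures that valuations that agree $\mu$-almost everywhere give truth sets that agree $\mu$-almost everywhere. We write $\mathrm{Log}(F,\mu)$ for the set of formulas true $\mu$-almost everywhere under every valuation.

A *logic* is a consistent normal modal logic, closed under substitution. We call a logic

- *discretely complete* if it is an intersection of sets $\mathrm{Log}(F)$ with $F$ discrete;
- *surely complete* if it is an intersection of sets $\mathrm{Log}(F)$;
- *almost surely complete* if it is an intersection of sets $\mathrm{Log}(F,\mu)$.

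Each notion includes soundness, and each implies the next. For the second implication, let
$$\mu_s=\sum_{n\ge0}2^{-n-1}P^n(s),$$
where $P^n$ is the $n$-step kernel and $P^0(s)$ is the point mass $\delta_s$. Then $\mu_s$ is a prior, and it gives measure at least $1/2$ to every measurable set containing $s$. Hence $\mathrm{Log}(F)=\bigcap_s\mathrm{Log}(F,\mu_s)$.

## 3 Reasoning about knowledge

In a *Kripke frame* $(W,R)$, valuations are arbitrary, and $\Box\varphi$ is true at $w$ if $\varphi$ is true throughout the set $R(w)$ of successors of $w$. A logic is *Kripke complete* if it is the set of formulas valid in some class of Kripke frames. We use the standard facts about canonical models [BRV01] and the usual axioms:

**D** $\ \Diamond\top$;  **T** $\ \Box p\to p$;  **4** $\ \Box p\to\Box\Box p$;  **5** $\ \neg\Box p\to\Box\neg\Box p$.

A discrete frame has the same operator $\Box$ as its support relation, and every serial relation on a countable set is a support relation. This is the observation behind Halpern's theorem. It shows that the discretely complete logics are exactly the logics of classes of countable serial Kripke frames. We also need a theorem of Nagle.

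**Theorem 3.1** [Nag81]: *Every normal extension of K5 is complete for a class of finite Kripke frames.*

Let $\Omega=\{0,1\}^{\mathbb N}$, with the fair-coin measure $\lambda$. The *Lebesgue measure algebra* $\mathbb M$ consists of the Borel subsets of $\Omega$ modulo null sets. Every atomless probability space with a countably generated σ-algebra has measure algebra isomorphic to $\mathbb M$ [Hlm50, §41].

An operator $\Diamond:\mathbb M\to\mathbb M$ is *serial* if $\Diamond1=1$. It is *countably additive* if $\Diamond0=0$ and it preserves countable joins. Its logic consists of the formulas that take the value 1 under all assignments in $\mathbb M$.

## 4 Characterizing the logics of certainty

**Theorem 4.1:** *The following are equivalent for a logic $L$.*

(a) *$L$ is almost surely complete.*

(b) *$L=\mathrm{Log}(F,\lambda)$ for a single Borel frame $F$ on $\Omega$ having $\lambda$ as a prior.*

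(c) *$L$ is the logic of a serial, countably additive operator on $\mathbb M$.*

The main step is to recover numerical probabilities from an operator that says only what is possible. Such operators are essentially Weaver's measurable relations [Wea12]. Our argument adapts the duality between marginals and covers that underlies Strassen's theorem [Str65] and Arveson's null set theorem [Arv74].

**Lemma 4.2:** *For every serial, countably additive operator $\Diamond$ on $\mathbb M$, there is a Borel kernel $P$ on $\Omega$ such that $\Diamond B=\{s:P(s)(B)>0\}$ modulo null sets, for every Borel set $B$.*

**Proof:** Call a Borel rectangle $A\times B$ *forbidden* if $A\wedge\Diamond B=0$ in $\mathbb M$. A rectangle $A\times B$ covered by finitely many forbidden rectangles $A_i\times B_i$ is itself forbidden. Indeed, if $D$ is a nonempty cell of the partition of $A$ generated by the $A_i$, then $B\subseteq\bigcup\{B_i:D\subseteq A_i\}$, so $D\wedge\Diamond B=0$.

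Let $\mathcal K$ be the set of Borel measures on $\Omega\times\Omega$ whose two marginals are at most $\lambda$. It is compact and metrizable in the weak* topology. For $\pi\in\mathcal K$ we have
$$|\pi(A\times B)-\pi(A'\times B')|\le\lambda(A\triangle A')+\lambda(B\triangle B').$$
Approximating $A$ and $B$ by clopen sets, we see that $\pi\mapsto\pi(A\times B)$ is continuous on $\mathcal K$. Let $\mathcal K_0$ consist of the members of $\mathcal K$ that vanish on every forbidden rectangle.

*Claim: If $A\times B$ is not forbidden, then $\pi(A\times B)>0$ for some $\pi\in\mathcal K_0$.*

First, there is an $\varepsilon>0$ such that $(A\setminus U)\times(B\setminus V)$ is not forbidden whenever $\lambda(U)+\lambda(V)<\varepsilon$. Otherwise, choose counterexamples with $\lambda(U_n)+\lambda(V_n)<2^{-n}$, and put
$$A_N=A\setminus\bigcup_{n\ge N}U_n,\qquad B_N=B\setminus\bigcup_{n\ge N}V_n.$$
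These sets increase to $A$ and $B$ modulo null sets, and each $A_N\times B_N$ is forbidden. Countable additivity gives $A\wedge\Diamond B=\bigvee_N(A_N\wedge\Diamond B_N)=0$, a contradiction.

Now list finitely many forbidden rectangles. Partition $A$ by their first sides and $B$ by their second sides. Form a network with

- an arc of capacity $\lambda(D)$ from the source to each cell $D$ of $A$;
- an arc of capacity $\lambda(E)$ from each cell $E$ of $B$ to the sink;
- an arc of infinite capacity from $D$ to $E$ whenever $D\times E$ misses all the listed rectangles.

A cut of finite capacity gives unions of cells $U\subseteq A$ and $V\subseteq B$ such that the listed rectangles cover $(A\setminus U)\times(B\setminus V)$. Its capacity $\lambda(U)+\lambda(V)$ is therefore at least $\varepsilon$. By the max-flow min-cut theorem there is a flow $f$ of value at least $\varepsilon$. The measure
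$$\sum_{f(D,E)>0}f(D,E)\,\lambda(\cdot\mid D)\otimes\lambda(\cdot\mid E)$$
lies in $\mathcal K$, vanishes on the listed rectangles, and gives $A\times B$ measure at least $\varepsilon$. These are closed conditions, so the claim follows by compactness.

Let $(\pi_n)_{n\ge1}$ be dense in $\mathcal K_0$, and put $\pi=\sum_n2^{-n}\pi_n$. By the claim and continuity, $\pi(A\times B)=0$ iff $A\times B$ is forbidden. Taking $B=\Omega$ and using seriality, we see that the first marginal $\kappa$ of $\pi$ has the same null sets as $\lambda$. Disintegration gives a Borel kernel $P$ with $\pi(A\times B)=\int_AP(s)(B)\,d\kappa(s)$. Thus $A$ is almost disjoint from $\Diamond B$ iff it is almost disjoint from $\{s:P(s)(B)>0\}$. Since $A$ is arbitrary, the lemma follows. ∎

We also use a standard reduction (compare [CPZ26, Proposition 2.8]). Given a frame and a valuation, take a countable algebra of measurable sets that contains the values of the variables and is closed under $E\mapsto\{s:P(s)(E)>r\}$ for rational $r$. Let $\Sigma_0$ be the σ-algebra it generates. By the monotone class theorem, $P$ restricts to a kernel on $(S,\Sigma_0)$. The restriction preserves priors, both kinds of validity, and truth under the given valuation. So a refuting frame may always be taken countably generated.

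**Proof of Theorem 4.1:** Lemma 4.2 shows that (c) implies (b); here $\lambda$ is a prior because $\Diamond0=0$. Clearly (b) implies (a).

Assume (a), and enumerate the formulas outside $L$ as $\varphi_1,\varphi_2,\ldots$. Choose countably generated $(F_n,\mu_n)$ with $L\subseteq\mathrm{Log}(F_n,\mu_n)$ and $\varphi_n\notin\mathrm{Log}(F_n,\mu_n)$. Their disjoint union $F=(S,\Sigma,P)$, with the prior $\mu=\sum_n2^{-n}\mu_n$, is countably generated and satisfies $\mathrm{Log}(F,\mu)=L$.

To remove atoms, define $F'$ on $S\times\Omega$ by $P'(s,x)=P(s)\otimes\delta_x$, and let $\mu'=\mu\otimes\lambda$. Formulas are evaluated separately in each copy $S\times\{x\}$ of $F$. By Fubini's theorem, $\mu'$ is a prior and $L\subseteq\mathrm{Log}(F',\mu')$. Valuations independent of $x$ give the reverse inclusion.

The measure algebra of $\mu'$ is isomorphic to $\mathbb M$. The map $E\mapsto\{t:P'(t)(E)>0\}$ induces a serial, countably additive operator on it, and the logic of this operator is $L$. ∎

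**Theorem 4.3:** *Every surely complete logic is $\mathrm{Log}(F)$ for a single Borel frame $F$.*

**Proof:** Let $L$ be surely complete. Since we can take countable disjoint unions, it suffices to refute each $\varphi\notin L$ in a Borel frame validating $L$. Start with a frame $(S,\Sigma,P)$ that validates $L$, refutes $\varphi$ at $s_0$, and has $\Sigma$ generated by $E_0,E_1,\ldots$.

Define $h:S\to\Omega$ by $h(s)_n=1$ iff $s\in E_n$. Then $\Sigma$ consists of the preimages of the Borel sets. By the Doob–Dynkin lemma, there is a Borel kernel $Q$ on $\Omega$ such that $Q(h(s))$ is the image of $P(s)$ under $h$. Preimage under $h$ commutes with $\Box$. So, for $Q$, every Borel valuation makes $L$ true throughout $h(S)$, and some Borel valuation refutes $\varphi$ at $x_0=h(s_0)$.

Let $N$ be the set of points at which some Borel valuation refutes some member of $L$. Truth at $x$ is unaffected by $\mu_x$-null changes, so valuations by $G_\delta$ sets suffice here. Parametrize these using a universal $G_\delta$ set. By induction on formulas, truth is Borel jointly in the point and the parameter. Hence $N$ is analytic, and so universally measurable [Kec95, Theorems 22.3 and 21.10].

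The prior $\mu_{x_0}$ is the image of $\mu_{s_0}$, and $N$ misses $h(S)$. So every Borel subset of $N$ is $\mu_{x_0}$-null, and therefore $N$ is null. Choose a Borel set $B_0$ of full measure disjoint from $N$, and put $B=\bigcap_{n\ge0}\Box^nB_0$. Then $B$ has full measure, so $x_0\in B$. Also $Q(x)(B)=1$ for every $x\in B$. The restriction of $Q$ to $B$ is the required frame. ∎

## 5 Certainty without accessibility

We now give a completeness theorem that has no counterpart for Kripke frames. The main axiom expresses ergodicity. The idea is that a graph of degree two can always be oriented, but not always measurably, a phenomenon familiar from Laczkovich's work on matchings [Lac88].

Let
$$\mathit{Three}=\Diamond(r\wedge r')\wedge\Diamond(r\wedge\neg r')\wedge\Diamond\neg r.$$
Take six further variables $p_1,p_2,p_3,q_1,q_2,q_3$. Call a pair of states $(y,z)$ *marked* if, for some $i$, $p_i$ holds at $y$ and $q_i$ holds at $z$. This depends only on the truth assignments $\sigma,\tau$ to the six variables at $y,z$. Let $m(\sigma,\tau)$ be 1 if the pair is marked, and 0 otherwise. Identifying assignments with conjunctions of literals, put
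$$e_{ij}=\bigvee\{\sigma\wedge\Diamond\tau:\ m(\tau,\sigma)=i,\ m(\sigma,\tau)=j\},$$
$$\mathit{Flow}=(e_{10}\to e_{01})\wedge\neg(e_{11}\wedge e_{00}).$$
In a Kripke model, $e_{ij}$ holds at $y$ iff $y$ has a successor $z$ such that $(z,y)$ has mark $i$ and $(y,z)$ has mark $j$. Checking the possible marks gives the following.

(∗) If the successors of $y$ are $z$ and $z'$, possibly equal, then *Flow* holds at $y$ iff both: $(z,y)$ marked implies $(y,z')$ marked, and $(z',y)$ marked implies $(y,z)$ marked.

Let ERG be the least normal logic containing **D** and these axioms:

**E1** $\ \Box(p\to\Box\Diamond p)$

**E2** $\ \Box\neg\mathit{Three}$

**E3** $\ \mathit{Three}\to(\Box p\to\Box\Box p)$

**E4** $\ \big(\mathit{Three}\wedge\Box\mathit{Flow}\wedge\Diamond(e_{01}\vee e_{11})\big)\to\Box\neg(e_{00}\vee e_{10})$

**Theorem 5.1:** *ERG is surely complete, but not Kripke complete.*

We first construct the frames. A *pattern* is a nonempty set $\Delta$ of triples over a finite alphabet, closed under reversal, whose graph is strongly connected. Its graph has an arc $(u,v)\to(v,u')$ for each $(u,v,u')\in\Delta$, and its vertices are the endpoints of these arcs. Let $X$ be the space of two-sided sequences all of whose consecutive triples lie in $\Delta$. Put $(Tx)_n=x_{n+1}$ and $(\rho x)_n=x_{-n}$.

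Take a closed walk using every arc. Weight each triple by the number of times it is used plus the number of times its reversal is used, and normalize. This gives a positive, reversal-invariant probability $g$ on $\Delta$ with
$$g(u,v):=\sum_{u'}g(u,v,u')=\sum_{u'}g(u',u,v)=g(v,u).$$
The stationary Markov chain with transition probabilities $g(u,v,u')/g(u,v)$ is irreducible. It therefore defines a $T$-invariant ergodic probability $\nu$ on $X$. An allowed word $x_0\cdots x_n$, with $n\ge2$, has probability
$$\prod_{i=1}^{n-1}g(x_{i-1},x_i,x_{i+1})\Big/\prod_{i=1}^{n-2}g(x_i,x_{i+1}),$$
so $\nu$ is also $\rho$-invariant.

The frame $F_\Delta$ has a root $o$ and states $[x]=\{x,\rho x\}$ for $x\in X$, with the quotient Borel structure. We let $P(o)$ be the image of $\nu$, and put
$$P([x])=\tfrac12\delta_{[Tx]}+\tfrac12\delta_{[T^{-1}x]}.$$
This is well defined because $T\rho=\rho T^{-1}$.

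**Lemma 5.2:** *$F_\Delta$ validates ERG.*

**Proof:** Away from $o$, the operator $\Box$ is that of a symmetric relation with at most two successors per state. Every $P(s)$ is concentrated there. This gives **E1** and **E2** everywhere, and **E3** and **E4** away from $o$. At $o$, **E3** follows from the $T$-invariance of $\nu$.

Suppose the antecedent of **E4** holds at $o$. Let $A=\{x:([x],[Tx])\text{ is marked}\}$, and note that $([x],[T^{-1}x])$ is marked iff $\rho x\in A$. By $\Box\mathit{Flow}$ and (∗), applied at $[Tx]$, we have $A\subseteq T^{-1}A$ almost everywhere. So $\nu(A)$ is 0 or 1. The last conjunct of the antecedent says that $\nu(A\cup\rho A)>0$. Since $\nu$ is $\rho$-invariant, $\nu(A\cap\rho A)=1$, which is the consequent. ∎

**Proof of Theorem 5.1:** *Completeness.* Let $\varphi$ be ERG-consistent. We satisfy it in a probability frame validating ERG. Take a world $w$ containing $\varphi$ in the canonical model, whose relation $R$ is serial.

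Distinct canonical worlds are separated by formulas, so a world containing no instance of *Three* has at most two successors. By **E2**, this applies to every world $y$ that has a predecessor. By **E1**, for such $y$ we also have that $yRz$ implies $zRy$.

Suppose first that $w$ contains no instance of *Three*. The subframe generated by $w$ is then countable and serial, and every world in it has at most two successors. It validates **E1**–**E4** and satisfies $\varphi$. A discrete frame with this support relation is as required.

Now suppose that $w$ contains an instance of *Three*. The variables $r,r'$ occur nowhere else in the axioms, so $w$ contains all instances of **E3** and **E4** with the hypothesis *Three* deleted. In particular, $Y=R(w)$ is closed under $R$, and $R$ is symmetric on $Y$.

The *type* $t(y)$ is the set of subformulas of $\varphi$ that belong to $y$. For a type $u$, let $\hat u$ be the conjunction that defines it. Put
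$$\Delta=\{(t(z),t(y),t(z')):y\in Y,\ R(y)=\{z,z'\}\}.$$
This set is closed under reversal. The vertices of its graph are the pairs $(t(y),t(z))$ with $y\in Y$ and $yRz$. To prove strong connectedness, let $U$ be a nonempty set of vertices closed under arcs. We show that $U$ contains every vertex.

Color $Y$ with the colors 1, 2, 3, one type at a time. A world $z$ of the current type receives the least color not given at an earlier stage to a member of $R(R(z))$. This set has at most two members other than $z$, so a color is available. By induction on the stages, using $\Diamond\Diamond$, color $i$ is defined on $Y$ by a formula $\gamma_i$. Two successors of a member of $Y$ that have the same color must have the same type. Put
$$\beta_i=\bigvee_{(u,v)\in U}\big(\hat u\wedge\Diamond(\hat v\wedge\gamma_i)\big).$$

Substitute $\beta_i$ for $p_i$ and $\gamma_i$ for $q_i$. For $y\in Y$ and $yRz$, the pair $(y,z)$ is now marked iff $(t(y),t(z))\in U$. By (∗), *Flow* holds throughout $Y$. Some such pair is marked, since $U$ is nonempty. By **E4** all are marked, so $U$ contains every vertex.

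Thus $\Delta$ is a pattern. In $F_\Delta$, make a variable true at $[x]$ iff it belongs to $x_0$, and at $o$ iff it belongs to $w$. For a subformula $\Box\psi$ of $\varphi$, the definition of $\Delta$ gives $\Box\psi\in x_0$ iff $\psi\in x_{-1}\cap x_1$. By induction, the subformulas true at $[x]$ are exactly those in $x_0$.

The values of $x_0$ with positive probability are exactly the types realized in $Y$. So a subformula $\Box\psi$ is true at $o$ iff it belongs to $w$. Hence $\varphi$ is true at $o$.

*Kripke incompleteness.* Regard the four truth assignments to $r,r'$ as labels. Let *Two* be the disjunction of the formulas $c\wedge\neg\Diamond c\wedge\Diamond c'\wedge\Diamond c''$ over distinct labels $c,c',c''$. Put $\xi=\mathit{Three}\wedge\Box\mathit{Two}$.

The triples of distinct labels form a pattern. Indeed, its arcs allow every non-backtracking step in the complete graph on four labels, and the walk
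$$(1,2)\to(2,3)\to(3,4)\to(4,2)\to(2,1)$$
simulates a backtracking step. If we give $[x]$ the label $x_0$, then $\xi$ is true at the root. By Lemma 5.2, $\neg\xi\notin\mathrm{ERG}$.

Suppose that $\xi$ holds at a world $w$ of a Kripke frame validating ERG. By **E1**–**E3** and *Two*, the set $Y=R(w)$ is closed under $R$ and is a loopless undirected graph in which every vertex has degree two. Its components are cycles and two-way infinite paths. Orient each component.

The graph joining the two neighbors of each vertex has degree at most two. So we can color $Y$ with three colors in such a way that these neighbors always differ. Let $q_i$ hold at the vertices of color $i$, and let $p_i$ hold where the forward neighbor has color $i$. Exactly the forward edges are then marked. Thus *Flow*, $e_{01}$, and $e_{10}$ hold throughout $Y$, and **E4** fails at $w$. This contradiction shows that $\neg\xi$ is valid in every Kripke frame for ERG. ∎

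## 6 The role of introspection

One might hope that knowledge and certainty agree at least for agents who have no false beliefs and are positively introspective. They do not.

**Theorem 6.1:** *Let $A$ be one of KD, T, KD4, S4, KD5, KD45, and S5.*

(a) *If $A$ contains **5**, then every logic extending $A$ is both Kripke complete and discretely complete.*

(b) *Otherwise, continuum many logics extending $A$ are surely complete but not Kripke complete, and continuum many are Kripke complete but not even almost surely complete.*

Part (a) is immediate from Nagle's theorem and Halpern's observation. The new part is (b), and it suffices to prove it for S4. We put a relation and a kernel on the same set. Naming points by a descending ladder is a device used by Fine [Fin74], and forcing large frames by comprehension goes back to Thomason [Tho75].

Identify $\Omega$ with the 2-adic integers, so that $\lambda$ is Haar measure. Translation by an odd element preserves $\lambda$ and is ergodic, since its multiples are dense. Fix an odd irrational $\theta\in\Omega$, and put $\theta_6=1$ and $\theta_7=\theta$.

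The partial order $W_\theta$ has nine maximal points $m_0,\ldots,m_8$. We say that a point *sees* its successors, including itself. Each nonmaximal point has a *level* $j$, and the maximal points it sees are exactly $m_0,\ldots,m_j$. The rest of the order is as follows.

| Level | Points | Other nonmaximal points seen |
|---|---|---|
| 1 | $z_0$ | none |
| 2 | $z_n$, $n\ge1$ | $z_k$ for $k\le n-2$ |
| 3 | $c_n$, $n\ge0$ | $z_0,\ldots,z_n$ |
| 4 | $d_n$, $n\ge0$ | $c_{2n}$, $c_{2n+1}$, and all $z_k$ |
| 5 | $v_x$, $x\in\Omega$ | all $c_{2n+x_n}$ and all $z_k$ |
| $j=6,7$ | $u^j_x$, $x\in\Omega$ | those seen by $v_x$ or by $v_{x+\theta_j}$ |
| 8 | $o$ | all |

The underlying set is the union of a countable set and three copies of $\Omega$. We define a Borel frame $F_\theta$ on it. For $t\ne o$, enumerate the points seen by $t$, with repetitions allowed, by Borel functions $f_k(t)$, and put $P(t)=\sum_{k\ge1}2^{-k}\delta_{f_k(t)}$. Let $P(o)$ be a mixture, with positive coefficients, of the three copies of $\lambda$ and the point masses at all points of the countable part, including $o$.

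Every state has positive probability at itself, so **T** is valid. Axiom **4** holds away from $o$ by transitivity. A set of $P(o)$-measure 1 contains the countable part and, for almost all $x$, the points $v_x$, $v_{x+\theta_j}$, and $u^j_x$. So it has $P(t)$-measure 1 for $P(o)$-almost every $t$. Thus $P(o)$ is a prior, and **4** holds at $o$. Both $F_\theta$ and $W_\theta$ therefore validate S4.

Take variables $a_0,\ldots,a_8$. Call a valuation *standard* if each $a_i$ holds exactly at $m_i$. For $1\le j\le8$, define
$$\mathit{Lev}_j=\bigwedge_{i\le j}\Diamond a_i\wedge\bigwedge_{i>j}\neg\Diamond a_i.$$
Put $Z_0=\mathit{Lev}_1$ and $Z_1=\mathit{Lev}_2\wedge\neg\Diamond Z_0$, and define
$$\begin{aligned}
Z_n&=\mathit{Lev}_2\wedge\Diamond Z_{n-2}\wedge\neg Z_{n-2}\wedge\neg\Diamond Z_{n-1}\quad(n\ge2),\\
C_n&=\mathit{Lev}_3\wedge\Diamond Z_n\wedge\neg\Diamond Z_{n+1},\\
V_{k,x}&=\mathit{Lev}_5\wedge\bigwedge_{n<k}\Diamond C_{2n+x_n}.
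\end{aligned}$$
Under a standard valuation in either frame, $\mathit{Lev}_j$ defines level $j$, $Z_n$ defines $z_n$, and $C_n$ defines $c_n$. The formula $V_{k,x}$ defines the set of $v_y$ with $y\equiv x\pmod{2^k}$. Finally, let
$$\alpha=\bigwedge_i\big(\Diamond a_i\wedge\Box(a_i\to\Box a_i)\big)\wedge\bigwedge_{i\ne k}\Box\neg(a_i\wedge a_k)\wedge\bigwedge_{j=1}^8\Diamond\mathit{Lev}_j.$$
For $G\in\{F_\theta,W_\theta\}$, let $\mathrm{Th}(G)$ be the set of formulas, in any variables, that are true at $o$ under every standard valuation.

**Lemma 6.2:** *The formula $\alpha\to\psi$ is valid in $G$ iff $\psi\in\mathrm{Th}(G)$.*

**Proof:** One direction holds because $\alpha\in\mathrm{Th}(G)$. For the other, let $\psi\in\mathrm{Th}(G)$, and suppose that $\alpha$ holds at $s$. Let $Y$ be the set of points seen by $s$ that satisfy all the formulas $a_i\to\Box a_i$ and $\neg(a_i\wedge a_k)$, $i\ne k$. In $W_\theta$, it contains every point seen by $s$. In $F_\theta$, it has $P(s)$-measure 1, and so contains every maximal point seen by $s$.

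Each $a_i$ holds at some $t\in Y$, and hence at every maximal point seen by $t$. By disjointness, $s$ sees nine maximal points. So $s=o$, and each $a_i$ holds at exactly one maximal point. No nonmaximal member of $Y$ satisfies $a_i$, since it would pass $a_i$ to both $m_0$ and $m_1$.

In $F_\theta$, a $P(o)$-null change of valuation does not affect truth at $o$, because $P(o)$ is a prior with an atom at $o$. So in either frame we may assume that the $a_i$ define the maximal points in some order.

A point that sees exactly $j+1\ge2$ maximal points has level $j$. Thus $\Diamond\mathit{Lev}_j$ forces $a_0,\ldots,a_j$ to name $m_0,\ldots,m_j$ in some order. The valuation is therefore standard up to exchanging $m_0$ and $m_1$. This exchange fixes $o$ and commutes with $\Box$, so $\psi$ holds at $o$. ∎

**Proof of Theorem 6.1(b):** For either frame and $j\in\{6,7\}$, the formula
$$\Box\neg(\mathit{Lev}_j\wedge\Diamond V_{k,x}\wedge\Diamond V_{k,y})\tag{1}$$
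belongs to $\mathrm{Th}(G)$ iff $y-x\not\equiv0,\pm\theta_j\pmod{2^k}$. By Lemma 6.2, the logic of either frame determines $\theta$ up to sign. So each family gives continuum many logics. Both theories also contain the formulas
$$\Box\big(\mathit{Lev}_5\to(\Diamond C_{2n}\leftrightarrow\neg\Diamond C_{2n+1})\big),\qquad\Diamond V_{1,0}\wedge\Diamond V_{1,1}.\tag{2}$$
Neither frame validates $\neg\alpha$.

*The logic of $F_\theta$ is not Kripke complete.* For $j=6,7$, the theory $\mathrm{Th}(F_\theta)$ contains
$$\Big[\Box\big((\mathit{Lev}_j\wedge\Diamond(\mathit{Lev}_5\wedge p))\to\Box(\mathit{Lev}_5\to p)\big)\wedge\Diamond(\mathit{Lev}_5\wedge p)\Big]\to\Box(\mathit{Lev}_5\to p).\tag{3}$$
Indeed, the antecedent says that $\{x:p\text{ holds at }v_x\}$ has positive measure and is almost invariant under translation by $\theta_j$. The consequent follows by ergodicity.

Suppose that $\alpha$ holds at a world $w$ of a Kripke frame validating $\mathrm{Log}(F_\theta)$. That frame is transitive. Let $Y$ be the set of successors of $w$ that satisfy $\mathit{Lev}_5$. By (2), each $y\in Y$ has a unique code $h(y)\in\Omega$ such that $y$ satisfies every $V_{k,h(y)}$, and $h$ is not constant.

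If a successor of $w$ satisfying $\mathit{Lev}_j$ sees both $y,y'\in Y$, then (1) gives $h(y')-h(y)\in\{0,\pm\theta_j\}$. Fix $y_0\in Y$, and let $p$ hold at those $y\in Y$ with $h(y)-h(y_0)\in\mathbb Z\theta_j$. The antecedent of (3) holds at $w$, so $p$ holds throughout $Y$. Applying this for both values of $j$ gives
$$h(y)-h(y_0)\in\mathbb Z\cap\mathbb Z\theta=\{0\}$$
for all $y\in Y$, a contradiction. So every Kripke frame for $\mathrm{Log}(F_\theta)$ validates $\neg\alpha$.

*The logic of $W_\theta$ is not almost surely complete.* The theory $\mathrm{Th}(W_\theta)$ contains
$$\Box(\mathit{Lev}_4\to\Diamond\mathit{Lev}_3),\quad\Box\big(\mathit{Lev}_4\to(\Diamond C_{2n}\leftrightarrow\Diamond C_{2n+1})\big),\quad\Box\Box\neg(C_k\wedge C_l)\tag{4}$$
for all $n$ and all $k\ne l$. It also contains
$$\Box\big(\mathit{Lev}_4\to\Diamond(\mathit{Lev}_3\wedge p)\big)\to\Diamond\big(\mathit{Lev}_5\wedge\Box(\mathit{Lev}_3\to p)\big).\tag{5}$$
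For if the antecedent holds, we can choose $x$ so that $p$ holds at every $c_{2n+x_n}$, and then $v_x$ witnesses the consequent.

Suppose that $\mathrm{Log}(F,\mu)$ contains the logic of $W_\theta$, and that $\mu([\![\alpha]\!])>0$ under some valuation. Writing $P$ for the kernel of $F$, define the finite measure
$$\kappa(E)=\int_{[\![\alpha]\!]}P(s)(E)\,d\mu(s).$$
Fix $x\in\Omega$, and let $p$ hold exactly outside $\bigcup_n[\![C_{2n+1-x_n}]\!]$. The countably many formulas (2), (4), and (5) all hold at almost every $s\in[\![\alpha]\!]$.

For such $s$, we check that $\Diamond(\mathit{Lev}_3\wedge p)$ holds at $P(s)$-almost every $t$ satisfying $\mathit{Lev}_4$. If every $C_k$ is $P(t)$-null, this follows from $\Diamond\mathit{Lev}_3$ and countable additivity. Otherwise, by (4), some $C_{2n+x_n}$ has positive $P(t)$-probability, and it almost surely implies $\mathit{Lev}_3\wedge p$.

So the antecedent of (5) holds at $s$. It follows that
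$$E_x=[\![\mathit{Lev}_5\wedge\Box(\mathit{Lev}_3\to p)]\!]$$
has positive $\kappa$-measure. Every formula $\Diamond C_{2n+1-x_n}$ fails throughout $E_x$. By (2), $\kappa(E_x\cap E_y)=0$ whenever $x\ne y$. But a finite measure cannot have uncountably many almost disjoint sets of positive measure. Hence $\neg\alpha\in\mathrm{Log}(F,\mu)$ whenever $\mathrm{Log}(F,\mu)$ contains the logic of $W_\theta$. ∎

## 7 Extension to weight formulas

The full language $\mathcal L^P$ of [Hal89] allows arbitrarily nested *weight formulas* $a_1w(\varphi_1)+\cdots+a_kw(\varphi_k)\ge b$, with integer coefficients. At a state $s$, the term $w(\varphi)$ denotes $P(s)([\![\varphi]\!])$. We read $\Box\varphi$ as $w(\varphi)=1$.

Let AX be the usual system for this language [FHM90, FH94]. Its axioms are all instances of tautologies, all instances of Boolean combinations of linear inequalities valid over the reals, and
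$$w(\varphi)\ge0,\qquad w(\top)=1,\qquad w(\varphi\wedge\psi)+w(\varphi\wedge\neg\psi)=w(\varphi).$$
Its rules are modus ponens and "from $\varphi\leftrightarrow\psi$ infer $w(\varphi)=w(\psi)$". Necessitation is derivable. The system AX+$L$ adds all $\mathcal L^P$-instances of members of $L$.

**Theorem 7.1:** *If $L$ is discretely, surely, or almost surely complete, then AX+$L$ is sound and complete for $\mathcal L^P$ in the same sense. The structures are, respectively, the discrete frames validating $L$, all probability frames validating $L$, and the pairs $(F,\mu)$ with $L\subseteq\mathrm{Log}(F,\mu)$.*

The proof combines the linear systems of [FHM90] with surrogate variables, as used for fusions of modal logics [KW91].

**Proof:** Soundness is routine, since all truth sets are measurable. In the almost sure case, the second rule uses the definition of a prior.

Let $\varphi$ be consistent with AX+$L$. List the variables and weight formulas occurring in it as $\psi_1,\ldots,\psi_k$, and take fresh variables $b_1,\ldots,b_k$. Each subformula $\chi$ of $\varphi$ is a Boolean combination of the $\psi_j$. Let $\chi^*$ be the same combination of the $b_j$. Let $\sharp$ denote substitution of $\psi_j$ for $b_j$.

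Consider pairs $(\sigma,U)$, where $\sigma$ is a truth assignment to the $b_j$ and $U$ is a set of such assignments. Call the pair *feasible* if there is a probability vector $g$ with support exactly $U$ such that, whenever $\psi_j$ is $\sum_ia_iw(\chi_i)\ge b$,
$$\sigma\models b_j\quad\text{iff}\quad\sum_ia_i\sum_{\tau\models\chi_i^*}g(\tau)\ge b.$$
Fix such a vector $g_{\sigma,U}$ for each feasible pair, and put
$$\eta=\bigvee_{(\sigma,U)\text{ feasible}}\Big(\sigma\wedge\bigwedge_{\tau\in U}\Diamond\tau\wedge\bigwedge_{\tau\notin U}\neg\Diamond\tau\Big).$$

By repeated use of additivity, AX proves that the terms $w(\tau^\sharp)$ sum to 1, that $w(\chi)=\sum_{\tau\models\chi^*}w(\tau^\sharp)$, and that $(\Diamond\tau)^\sharp$ is equivalent to $w(\tau^\sharp)>0$. The disjunct for an infeasible pair would thus, after substitution, imply an unsolvable system of linear inequalities. The disjunction over all pairs is a tautology, so AX proves $\eta^\sharp$.

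Put $\eta_n=\bigwedge_{i<n}\Box^i\eta$, and let $d$ be the nesting depth of $\varphi$. Since AX proves $\eta_d^\sharp$, the formula $\varphi^*\wedge\eta_d$ is $L$-consistent. It is therefore satisfied in a frame of the required kind, and on a set of positive prior measure in the almost sure case.

We now change the kernel. At a state $s$ satisfying the disjunct $(\sigma,U)$ of $\eta$, put
$$P'(s)=\sum_{\tau\in U}g_{\sigma,U}(\tau)\,P(s)(\,\cdot\mid[\![\tau]\!]).$$
Elsewhere put $P'(s)=P(s)$. This is a kernel, and $P'(s)$ has the same null sets as $P(s)$. So the operator $\Box$, the priors, and the validity of $L$ are unchanged.

Give each variable of $\varphi$ the truth set of its surrogate. We claim that in the new frame, a subformula $\chi$ of depth at most $n$ agrees with $\chi^*$ wherever $\eta_n$ holds. The Boolean steps of the induction are immediate. Suppose that $\chi$ is a weight formula and $\eta_n$ holds at $s$. Then some disjunct $(\sigma,U)$ of $\eta$ holds at $s$, and $\eta_{n-1}$ holds $P'(s)$-almost everywhere. So each argument $\chi_i$ of $\chi$ has probability $\sum_{\tau\models\chi_i^*}g_{\sigma,U}(\tau)$, and feasibility gives the claim.

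Hence $\varphi$ holds wherever $\varphi^*\wedge\eta_d$ does. ∎

**Corollary 7.2:** *For each of Halpern's seven systems $A$, the system AX+$A$ is sound and complete for $\mathcal L^P$ over the discrete structures whose support relation satisfies the conditions corresponding to $A$. The system AX+ERG is sound and complete for $\mathcal L^P$ over the probability frames validating ERG.*

## 8 Conclusions

Over discrete spaces, certainty is knowledge along a countable serial relation. Over general spaces with almost sure validity, the relation must be replaced by a serial, countably additive operator on the Lebesgue algebra, and every such operator comes from a kernel. Negative introspection hides the difference between the two semantics, while truth and positive introspection do not. Ergodicity yields logics of certainty that no class of relations determines. The impossibility of uncountably many disjoint events of positive probability excludes some logics of knowledge.

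We have not given an algebraic characterization of sure completeness. It would also be interesting to know whether a finitely axiomatized extension of S4 can be surely complete and Kripke incomplete.
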